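\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Kc}{K_{\mathrm{cont}}}
\newcommand{\ext}{\operatorname{ext}}
\newcommand{\edge}{\operatorname{edge}}
\newcommand{\Spec}{S_{\mathrm{spec}}}
\newcommand{\AD}[1]{\preceq_{\mathcal{AD}_{#1}}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}

\title{\LARGE\bf Two-Level Lattice Controllers from Lipschitz Envelopes:\\ A Short Proof of the Ferlez--Sun--Shoukry Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of a theorem of Ferlez, Sun and Shoukry, which bounds the size of a Two-Level Lattice (TLL) Neural Network (NN) that can replace an unknown, robust, Lipschitz controller of a nonlinear system. The proof rests on two observations. First, the invariance hypothesis of the theorem forces the feedback gain over one sampling period to be small, so Gr\"onwall's inequality applies directly to the closed loop. Second, in the infinity norm, the classical McShane--Whitney envelope of finitely many samples is already a TLL network. No interpolation, count of linear regions or lattice representation theorem is needed. Under the same hypotheses, the argument also removes a factor of at least $m\,2^{2n-1}n!$ from the size bound, where $n$ and $m$ are the state and control dimensions.
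\end{abstract}

\section{Introduction}

The architecture of a NN controller is fixed before training, so one would like to know in advance that some choice of its weights meets the specification. Ferlez, Sun and Shoukry \cite[Theorem 2]{FSS} gave such a guarantee for the TLL architecture of \cite{AReN}, which is built from Rectified Linear Units (ReLUs). If some Lipschitz controller meets a specification robustly, then a TLL network of explicit size meets it too. The size depends on that controller only through a bound on its Lipschitz constant.

Their proof places a constant on a small cube inside each grid cell and fills the gaps by induction over the faces of a hypercube. It then checks that the pieces agree, counts linear regions, and converts the resulting Continuous Piecewise Affine (CPWA) function into a network by the lattice representation theorem \cite{TM,AReN}. A separate chain of estimates confines two trajectories to a small ball in order to compare their inputs. Ferlez and Shoukry \cite{FS} later obtained a smaller architecture. Their argument also interpolates grid samples, counts linear regions and invokes the representation theorem.

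In this paper, we write the network down directly. A TLL network computes a maximum of minima of affine functions. In the infinity norm, a cone $y\mapsto a-\Kc\norm{y-c}$ is a minimum of $2n$ affine functions. A maximum of cones, with tips on the graph of the unknown controller, is therefore a TLL network as it stands. We also dispense with the confinement estimates, by using an inequality between the parameters that is implicit in the hypotheses. The only outside facts used for the main theorem are existence and uniqueness for Lipschitz differential equations and Gr\"onwall's inequality \cite{Khalil}.

The maximum of cones is the extension formula of McShane \cite{McShane} and Whitney \cite{Whitney}, and its approximation properties are well known. It has been used for ReLU approximation by Beck, Jentzen and Kuckuck \cite[Lemma 3.1]{BJK} and, with the infinity norm among others, by Hong, Ghoukasian and Kratsios \cite{HGK}. Such envelopes also underlie the set membership approximation of control laws \cite{CFM}. The two-step plan and the passage from a trajectory estimate to a simulation come from \cite{FSS}. Our contribution is to use the envelope as the TLL network itself and to pair it with a direct closed-loop estimate.

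\section{Preliminaries}

\subsection{Notation}

Throughout, $\norm{\cdot}$ is the infinity norm, and distances and Lipschitz constants refer to it. Subscripts $i$ and $j$ on vectors denote coordinates. For a nonempty compact set $X\subset\R^n$, we write $\partial X$ for its boundary and
\[
\ext(X)=\max_{x,x'\in X}\norm{x-x'}
\]
for its \emph{extent}. Thus $X$ lies in an axis-parallel cube of side $\ext(X)$.

\subsection{Dynamical Model}

\begin{definition}[Lipschitz Control System]
A \textbf{Lipschitz control system} $\Sigma$ consists of nonempty compact sets $X\subset\R^n$ and $U\subset\R^m$ and an equation $\dot x=f(x,u)$ with
\begin{equation}\label{eq:lip}
\norm{f(x,u)-f(x',u')}\le K_x\norm{x-x'}+K_u\norm{u-u'}
\end{equation}
for all $x,x'\in\R^n$ and $u,u'\in\R^m$. We put $\mathcal K=\max_{X\times U}\norm{f}$.
\end{definition}

As in \cite[Definition 1]{FSS}, condition \eqref{eq:lip} ranges over all inputs in $\R^m$. Hence every Lipschitz feedback $\Upsilon:\R^n\to\R^m$ and initial state $x$ determine a unique closed-loop trajectory $\zeta_{x\Upsilon}:[0,\infty)\to\R^n$.

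\begin{definition}[$\delta,\tau$ Positive Invariance]
Let $\edge_\delta(X)$ be the set of points of $X$ within distance $\delta$ of $\partial X$. A Lipschitz controller $\Psi:\R^n\to U$ is \textbf{$\delta,\tau$ positively invariant} if its closed loop leaves both $X$ and $X\setminus\edge_\delta(X)$ forward invariant, and $\zeta_{x\Psi}(\tau)\in X\setminus\edge_\delta(X)$ for all $x\in\edge_\delta(X)$.
\end{definition}

We use only the following consequence: for all $x\in X$,
\begin{equation}\label{eq:inv}
\zeta_{x\Psi}([0,\tau])\subseteq X,\qquad
\operatorname{dist}(\zeta_{x\Psi}(\tau),\partial X)\ge\delta .
\end{equation}

\begin{definition}[Sampled Transition System]
The system $S_\tau(\Sigma_\Upsilon)$ has state set $X$, and it has a transition $x\to x'$ between two states when $x'=\zeta_{x\Upsilon}(\tau)$.
\end{definition}

In \cite{FSS}, transitions are also labeled by input signals. The simulation relations there never compare labels, so we omit them.

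\subsection{Abstract Disturbance Simulation}

\begin{definition}[Perturbation and Simulation]
Let $S$ and $S'$ be transition systems with states in a common metric space. The \textbf{perturbed system} $S^\delta$ has the states of $S$, and it has $x\to x'$ whenever $S$ has a transition from $x$ to a state at distance at most $\delta$ from $x'$. An \textbf{$\epsilon$-simulation} from $S$ to $S'$ is a relation $R$ between their states such that:
\begin{enumerate}
\item related states are at distance at most $\epsilon$;
\item each state of $S$ is related to some state of $S'$; and
\item if $(x,y)\in R$ and $x\to x'$ in $S$, then $S'$ has a transition $y\to y'$ with $(x',y')\in R$.
\end{enumerate}
\end{definition}

Following \cite[Remark 1]{FSS}, we write $S\AD{\delta}S'$ when there is a $0$-simulation from $S^\delta$ to $S'$. This is the form used in the proof in \cite{FSS}. The wording of \cite[Definition 8]{FSS} allows a $\delta$-simulation instead, and Remark~\ref{rem:precision} covers that reading.

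\subsection{TLL Neural Network Architectures}

\begin{definition}[TLL Network \cite{AReN}]
A scalar \textbf{TLL network of size $(N,M)$} is a ReLU network with a linear stage, $M$ minimum networks and one maximum network, which computes
\begin{equation}\label{eq:tll}
y\mapsto\max_{1\le p\le M}\ \min_{k\in s_p}\ \ell_k(y).
\end{equation}
Its weights specify arbitrary affine functions $\ell_1,\dots,\ell_N$ and nonempty sets $s_p\subseteq\{1,\dots,N\}$. A network with $m$ outputs consists of $m$ scalar networks in parallel.
\end{definition}

Repeating a function or a set does not change \eqref{eq:tll}, so a larger network can compute whatever a smaller one can. In the architecture \emph{of size $N$} used in \cite{FSS}, $M$ bounds the number of regions on which $N$ affine functions keep a fixed order \cite{AReN}. In particular $M\ge N$, since each of $N$ tangent planes to a paraboloid is the largest somewhere. It therefore suffices to construct a network of size $(N,N)$.

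\section{Problem Formulation}

The problem and its parameters are those of \cite{FSS}.

\begin{problem}\label{prob}
Let $\Sigma$ be a Lipschitz control system with $\mathcal K>0$, let $\Spec$ be a transition system, and let $\delta,\Kc>0$. Choose $\mu>0$ such that
\begin{equation}\label{eq:mu}
K_u\,\mu\,T e^{K_xT}<\delta,
\quad\text{where}\quad T=\frac{\mu}{6\Kc\mathcal K},
\end{equation}
and choose
\begin{equation}\label{eq:taueta}
0<\tau\le T,\qquad 0<\eta\le\frac{\mu}{6\Kc}.
\end{equation}
Assume that some $\Kc$-Lipschitz, $\delta,\tau$ positively invariant controller $\Psi:\R^n\to U$ satisfies
\begin{equation}\label{eq:hyp}
S_\tau(\Sigma_\Psi)\AD{\delta}\Spec .
\end{equation}
Find an architecture, independent of $\Psi$, that for some weights computes a controller $\Upsilon$ with
\begin{equation}\label{eq:goal}
S_\tau(\Sigma_\Upsilon)\AD{0}\Spec .
\end{equation}
\end{problem}

\section{TLL Architectures for Nonlinear Systems}

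\begin{theorem}[TLL Architecture]\label{thm:main}
Under the assumptions of Problem~\ref{prob}, let $N$ be any positive integer with
\begin{equation}\label{eq:size}
N\ge\left(\frac{\ext(X)}{\eta}\right)^{n}.
\end{equation}
Then the TLL architecture of size $N$ computes, for some weights, a controller $\Upsilon$ that satisfies \eqref{eq:goal}. Moreover, $\zeta_{x\Upsilon}(\tau)\in X$ for all $x\in X$, and $\Upsilon$ takes values in the smallest closed axis-parallel box containing $\Psi(\R^n)$.
\end{theorem}

\begin{remark}
Theorem 2 of \cite{FSS} asserts \eqref{eq:goal} for $N\ge m\,C_n(\ext(X)/\eta)^n$, where
\[
C_n=n!\sum_{k=1}^n\frac{2^{2k-1}}{(n-k)!}\ge 2^{2n-1}n!.
\]
It thus follows from Theorem~\ref{thm:main}. Here, as in the proof in \cite{FSS}, the state is shown to lie in $X$ at the sampling times.
\end{remark}

\begin{remark}
The network takes values in $U$ whenever $U$ is a box. It also does so whenever $m=1$, because $\Psi(\R^n)$ is then an interval in the closed set $U$. This matches the coordinatewise range bound proved in \cite{FSS}. The Appendix, which Theorem~\ref{thm:main} does not use, adds two facts: values in any convex $U$ can be had within the size bound of \cite{FSS}, and values in an arbitrary compact $U$ cannot be had at any size.
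\end{remark}

\noindent\textbf{Proof Sketch:} The two steps of the proof meet in the inequality
\begin{equation}\label{eq:close}
\begin{gathered}
\norm{\Upsilon(y)-\Psi(z)}\le\tfrac23\mu+\Kc\norm{y-z}\\
\text{for all } y\in\R^n,\ z\in X.
\end{gathered}
\end{equation}
\emph{Step 1.} Any Lipschitz $\Upsilon$ satisfying \eqref{eq:close} stays within the disturbance margin of $\Psi$ for one sampling period (Lemma~\ref{lem:track}).

\noindent\emph{Step 2.} A maximum of cones satisfies \eqref{eq:close} and is a TLL network of size $(N,N)$ (Lemma~\ref{lem:cones}).

Both lemmas are stated under the assumptions of Theorem~\ref{thm:main}.

\section{Proof of Theorem~\ref{thm:main}, Step 1: Nearby Controllers Stay Within the Margin}

\begin{lemma}\label{lem:track}
Let $\Upsilon:\R^n\to\R^m$ be Lipschitz and satisfy \eqref{eq:close}. Then for all $x\in X$,
\[
\norm{\zeta_{x\Upsilon}(\tau)-\zeta_{x\Psi}(\tau)}<\delta
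\quad\text{and}\quad \zeta_{x\Upsilon}(\tau)\in X .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:inv}, a trajectory of $\Psi$ that starts on $\partial X$ has speed at most $\mathcal K$ and travels at least $\delta$ in time $\tau\le T$. Together with \eqref{eq:mu}, this gives $K_u\mu T<\delta\le\mathcal KT$. Hence
\begin{equation}\label{eq:gain}
K_u\Kc T=\frac{K_u\mu}{6\mathcal K}<\frac16 .
\end{equation}

Now fix $x\in X$ and put $d(t)=\norm{\zeta_{x\Upsilon}(t)-\zeta_{x\Psi}(t)}$. For $t\in[0,\tau]$ we have $\zeta_{x\Psi}(t)\in X$, so \eqref{eq:lip} and \eqref{eq:close} yield
\[
d(t)\le\tfrac23K_u\mu T+(K_x+K_u\Kc)\int_0^t d(s)\,ds .
\]
By Gr\"onwall's inequality, \eqref{eq:gain} and \eqref{eq:mu},
\[
d(\tau)\le\tfrac23e^{1/6}\cdot K_u\mu Te^{K_xT}<\delta,
\]
since $\frac23e^{1/6}<1$. Finally, by \eqref{eq:inv} the open ball of radius $\delta$ about $\zeta_{x\Psi}(\tau)\in X$ misses $\partial X$, so it lies in $X$.
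\end{proof}

\section{Proof of Theorem~\ref{thm:main}, Step 2: A Maximum of Cones Is a TLL Network}

\begin{lemma}\label{lem:cones}
Some TLL network $\Upsilon$ of size $(N,N)$ satisfies \eqref{eq:close} and $\inf\Psi_j\le\Upsilon_j\le\sup\Psi_j$ for $j=1,\dots,m$.
\end{lemma}

\begin{proof}
Let $q$ be the least positive integer with $4\eta q\ge\ext(X)$. Cover $X$ by $q^n$ cubes of side $4\eta$, and let $C$ be their set of centers. By \eqref{eq:taueta}, each $z\in X$ has a center $c\in C$ with
\begin{equation}\label{eq:net}
\Kc\norm{z-c}\le2\Kc\eta\le\mu/3 .
\end{equation}
If $q=1$, the constant $\Upsilon\equiv\Psi(c)$ therefore suffices. Otherwise, put $a_j=\inf\Psi_j$ and define
\begin{equation}\label{eq:cones}
\Upsilon_j(y)=\max\Big\{a_j,\ \max_{c\in C}\big(\Psi_j(c)-\Kc\norm{y-c}\big)\Big\}.
\end{equation}

\emph{Size.} The cone with center $c$ equals
\[
\min_{1\le i\le n,\ \sigma=\pm1}\big(\Psi_j(c)+\sigma\Kc(y_i-c_i)\big).
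\]
So \eqref{eq:cones} has the form \eqref{eq:tll}, with $2nq^n+1$ affine functions and $q^n+1$ sets. Since $q\ge2$ is minimal, $2q\le4(q-1)<\ext(X)/\eta$. Thus $2nq^n\le(2q)^n<N$, and both counts are at most $N$.

\emph{Accuracy.} Every cone lies below $\Psi_j$, because $\Psi_j$ is $\Kc$-Lipschitz. Hence, for $y\in\R^n$ and $z\in X$,
\[
a_j\le\Upsilon_j(y)\le\Psi_j(y)\le\Psi_j(z)+\Kc\norm{y-z}.
\]
In the other direction, the center in \eqref{eq:net} gives
\begin{align*}
\Upsilon_j(y)&\ge\Psi_j(c)-\Kc\norm{y-c}\\
&\ge\Psi_j(z)-2\Kc\norm{z-c}-\Kc\norm{y-z}\\
&\ge\Psi_j(z)-\tfrac23\mu-\Kc\norm{y-z}.
\end{align*}
These inequalities prove \eqref{eq:close} and the range bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\Upsilon$ from Lemma~\ref{lem:cones}. It is Lipschitz, as is every function of the form \eqref{eq:tll}. By Lemma~\ref{lem:track}, $\zeta_{x\Upsilon}(\tau)\in X$ for all $x\in X$, and every transition of $S_\tau(\Sigma_\Upsilon)$ is a transition of $S_\tau(\Sigma_\Psi)^\delta$. The two systems have the same states, so any relation that witnesses \eqref{eq:hyp} also witnesses \eqref{eq:goal}.
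\end{proof}

\begin{remark}\label{rem:precision}
The proof leaves the relation unchanged. For every $\epsilon\ge0$, an $\epsilon$-simulation from $S_\tau(\Sigma_\Psi)^\delta$ to $\Spec$ is thus also one from $S_\tau(\Sigma_\Upsilon)$ to $\Spec$. If \eqref{eq:hyp} is read as providing only a $\delta$-simulation, we obtain a $\delta$-simulation. No proof could obtain a $0$-simulation under that reading. Indeed, let $\Spec$ have a finite $\delta$-net of $X$ as its states, with all transitions allowed. Then a $\delta$-simulation exists, whereas a $0$-simulation would force the net to contain $X$, and $X$ contains a ball.
\end{remark}

\section{Numerical Comparison}

The inverted pendulum example of \cite{FSS} has $n=2$, $m=1$ and $\ext(X)=2$, so $mC_n=20$. Its tabulated grid sizes are $\eta=5\mu/3$, up to rounding. Evaluating \eqref{eq:size} at these values gives the following sizes.
\begin{center}
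\begin{tabular}{|c|c|c|}
\hline
$\mu$ & $N$ reported in \cite{FSS} & $N$ from \eqref{eq:size}\\ \hline
0.35 & 235 & 12\\
0.30 & 320 & 16\\
0.25 & 460 & 24\\
0.20 & 720 & 36\\
0.15 & 1280 & 64\\
0.10 & 2880 & 144\\ \hline
\end{tabular}
\end{center}
Both columns concern the existence of weights; we make no claim about training.

\appendix

These two supplements concern the requirement that the network take values in $U$ when $m\ge2$ and $U$ is not a box.

\subsection{Convex Control Sets}

Here we replace \eqref{eq:cones} by an average of samples. The average is interpolation on Kuhn's triangulation \cite{Kuhn}, in the integral form familiar from the Lov\'asz extension \cite{Lovasz}; compare the grid interpolation in \cite{FS}. For this supplement alone we use the representation theorem \cite[Theorems 1--3]{AReN}: a CPWA function on $\R^n$ with at most $N$ affine pieces is computed by the TLL architecture of size $N$.

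\begin{proposition}
If $U$ is convex and $N\ge n!\,(\ext(X)/\eta)^n$, then the network in Theorem~\ref{thm:main} can be chosen with values in $U$.
\end{proposition}

\begin{proof}
Let $q$ be as in the proof of Lemma~\ref{lem:cones}. The constant used there for $q=1$ lies in $U$, so assume $q\ge2$. Put $h=4\eta$, translate so that $X\subseteq[0,qh]^n$, and let $P$ clip each coordinate to $[0,qh]$. With $\mathbf 1=(1,\dots,1)$ and coordinatewise floors, define
\[
\Upsilon(y)=\int_0^1\Psi\big(h\lfloor P(y)/h+t\mathbf 1\rfloor\big)\,dt .
\]
This lies in the closed convex hull of $\Psi(\R^n)$, hence in $U$. Every sample point is within $h$ of $P(y)$, and $\norm{P(y)-z}\le\norm{y-z}$ for $z\in X$. Since $\Kc h\le\frac23\mu$, inequality \eqref{eq:close} follows.

The hyperplanes $y_i\in\{0,h,\dots,qh\}$ divide $\R^n$ into $(q+2)^n$ closed cells. On each cell, $P(y)/h=k+r(y)$ with $k\in\mathbb Z^n$ fixed and $r(y)\in[0,1]^n$ affine in $y$. The $i$th floor jumps from $k_i$ to $k_i+1$ at $t=1-r_i(y)$. Once the order of the $r_i(y)$ is fixed, the integrand therefore takes fixed values on intervals whose lengths are affine in $y$. So $\Upsilon$ is affine on each of at most $n!\,(q+2)^n\le n!\,(2q)^n<N$ closed polyhedra covering $\R^n$. It is thus CPWA, and hence a TLL network of size $N$. Lemma~\ref{lem:track} completes the proof as before.
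\end{proof}

\subsection{Nonconvex Control Sets}

For arbitrary compact $U$, no ReLU network with values in $U$ need satisfy \eqref{eq:goal}. Let $X=[-1,1]$, let $U$ be the Euclidean unit circle, and take
\[
f(x,u)=u_1,\qquad \Psi(x)=(-\sin x,\cos x).
\]
We may take $K_x=0$ and $K_u=\Kc=\mathcal K=1$. The values $\mu=0.06$, $\tau=\eta=0.01$ and $\delta=0.001$ satisfy \eqref{eq:mu} and \eqref{eq:taueta}. Trajectories of $\Psi$ in $X$ move monotonically toward $0$. Those starting with $|x|\ge\frac12$ move by at least $\tau\sin(0.49)>4\delta$ in time $\tau$. Hence $\Psi$ is $\delta,\tau$ positively invariant, and \eqref{eq:hyp} holds for $\Spec=S_\tau(\Sigma_\Psi)^\delta$.

A circle contains no line segment, so any CPWA map from $X$ into $U$ is constant. A constant input displaces the states $\frac12$ and $-\frac12$ equally and keeps both in $X$ for time $\tau$. Under $\Psi$, their displacements differ by more than $8\delta$. One of the two transitions is therefore missing from $\Spec$, and \eqref{eq:goal} fails.

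\end{document}
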